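# Limits of Axiomatization for Quantitative Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceptance automata with structured labels support disjunction, conjunction, composition and quotient. We show that the algebraic laws of these operations cannot all be listed. For interval weights which add under composition, with at least two actions, the valid laws in the four operations and the bottom element are not recursively enumerable. The same holds for discrete labels, again with at least two actions, if inconsistent states are pruned. The valid laws without constants cannot be axiomatized by constant-free laws in any bounded number of variables. This second result holds, with or without pruning, whenever two labels synchronize as in CSP. For interval weights, both results persist if laws need only hold up to a finite point-wise or discounting distance.

## 1 Introduction

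A specification theory can be used in two ways. One can apply its operations to given automata and check refinement between the results. One can also calculate symbolically, using laws which hold for all specifications. The second way is attractive because the operations are expensive: a single quotient already involves a power set construction.

For example, suppose that a system has to satisfy $x$ and that components $y$ and $z$ are available. The missing part is specified by $x/(y\|z)$. The law $x/(y\|z)\equiv(x/y)/z$ lets the designer account for one component at a time, whatever the three specifications are.

Fahrenberg, Křetínský, Legay and Traonouez [4] develop a specification theory for non-deterministic systems with structured, in particular quantitative, labels. Their Theorems 4–6, with the accompanying remarks, say that specifications form a distributive lattice with an associative and commutative composition, whose residual is the quotient. We call these the *basic laws*. We ask how far this list can be extended, and whether it can be completed. There are three natural ways to try.

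**Effective proof systems.** The most liberal aim is any sound and complete calculus for the four operations and the bottom element $\bot$. The abstract setting gives reason for hope, as the equational theory of distributive residuated lattices is decidable [9].

**Laws without constants.** One may leave out $\bot$, which allows a term to test for inconsistency, and ask for finitely many axioms for the four operations alone.

**Robustness.** In a quantitative theory one may accept as axioms even laws which are only true up to some finite refinement distance.

**Our contribution.** We show that all three attempts fail. We work with acceptance automata, on which [4] defines composition and quotient, and follow [6] in discarding initial states which have no transition set.

- The valid laws with $\bot$ form a $\Pi^0_1$-hard set (Theorem 1). This holds for additive interval weights with at least two actions. It also holds for pruned automata over any label structure with two CSP-like labels.
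- For every $k$ there is an explicit constant-free law which is valid for all label structures, but does not follow from the constant-free $k$-variable laws of any label structure with two CSP-like labels (Theorem 2). In particular, the basic laws are incomplete.
- For additive interval weights with at least two actions, both results extend to laws which hold up to finite point-wise or discounting distance (Theorem 3).

The incompleteness comes from combining disjunction with quotient. If a constant-free law omits one of the two and is valid for all label structures, then it does follow from the basic laws (Proposition 3).

**Further related work.** The residuated lattice of specifications with discrete labels goes back to [2], and [5] classifies specification theories by their algebraic structure. These papers establish laws. We know of no earlier result on whether the laws are complete. For process algebra, the classical non-finite-axiomatizability result is Moller's [10].

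The laws in Section 4 adapt a technique used by Galatos, Jipsen, Knudstorp and Ramanayake [7] to prove the logic of bunched implications undecidable: terms of the form $p/p$ generate a grid, and disjointness conditions color it. Undecidability for concrete monoids, in a language with Boolean negation, is shown in [3]. Our language has no negation. Moreover, the equational theories of [7] that have a proof calculus are recursively enumerable, whereas ours is not. As in Trakhtenbrot's theorem [12], the reason is finiteness of the models.

Section 5 borrows three ideas from algebraic logic: Monk's use of Ramsey's theorem [11], Jónsson's argument through subalgebras with few generators [8], and the splitting and random coloring of Alm, Hirsch and Maddux [1]. These concern algebras of relations. Our additional task is to transfer counterexamples to finite automata over two fixed labels, where a conjunction of incompatible specifications need not be $\bot$. We do this by an approximate embedding (Proposition 2).

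## 2 Labels, Specifications and Laws

### 2.1 Structured labels

A *label structure* [4] is a poset $(\Sigma,\preccurlyeq)$ in which any two labels with a common lower bound have a meet. It comes with a partial, associative and commutative synchronization $\odot$. If $a_1\preccurlyeq a_2$ and $b_1\preccurlyeq b_2$, then $a_1\odot b_1$ is defined iff $a_2\odot b_2$ is, and in that case $a_1\odot b_1\preccurlyeq a_2\odot b_2$.

**Definition 1.** Labels $a,b$ are *independent* if $a\odot a=a$, $b\odot b=b$, and $a\odot b$ is undefined.

No label $c$ lies below two independent labels, since $c\odot c$ would be both defined and undefined.

**Example 1.** For *discrete* labels with CSP synchronization, any two distinct labels are independent.

The *weighted* labels are the pairs $(\mathsf u,[l,r])$, where $\mathsf u$ ranges over a finite set of at least two actions, $l\in\mathbb R\cup\{-\infty\}$, $r\in\mathbb R\cup\{\infty\}$ and $l\le r$. Labels with the same action are ordered by inclusion of intervals and synchronize by adding intervals. Labels with different actions are incomparable and do not synchronize. For distinct actions $\mathsf a,\mathsf b$, the labels $(\mathsf a,[0,0])$ and $(\mathsf b,[0,0])$ are independent. ∎

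### 2.2 Acceptance automata

A *non-deterministic acceptance automaton* (NAA) consists of a finite set $S$ of states, a set $S^0\subseteq S$ of initial states, and a map $\mathrm{Tran}:S\to2^{2^{\Sigma\times S}}$. The elements of $\mathrm{Tran}(s)$ are the *transition sets* of $s$. A state is *live* if it has a transition set.

For a relation $R$ between states, write $M_1\preccurlyeq_R M_2$ if

- for each $(a_1,t_1)\in M_1$ there is $(a_2,t_2)\in M_2$ with $a_1\preccurlyeq a_2$ and $(t_1,t_2)\in R$, and
- for each $(a_2,t_2)\in M_2$ there is $(a_1,t_1)\in M_1$ with $a_1\preccurlyeq a_2$ and $(t_1,t_2)\in R$.

The relation $R$ is a *modal refinement* if for all $(s_1,s_2)\in R$ and $M_1\in\mathrm{Tran}(s_1)$ there is $M_2\in\mathrm{Tran}(s_2)$ with $M_1\preccurlyeq_R M_2$. We write $s_1\le s_2$ if some modal refinement relates the two states. For NAA, $\mathcal S_1\le\mathcal S_2$ means that each initial state of $\mathcal S_1$ is below some initial state of $\mathcal S_2$. Mutual refinement is denoted $\equiv$.

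We consider two classes of specifications, both modulo $\equiv$:

- $\mathrm{Spec}(\Sigma)$ consists of the NAA whose initial states are live. This is the convention of [6]. It is not stated in [4], but the translation to disjunctive modal transition systems given there also discards the other initial states.
- $\mathrm{Spec}_c(\Sigma)$ consists of the *consistent*, or pruned, NAA, in which all states are live.

The letter $\mathbb S$ stands for either class.

### 2.3 Operations and laws

Disjunction is disjoint union, and $\bot$ has no initial states. The composition $\mathcal S_1\|\mathcal S_2$ has pairs of states as states and pairs of initial states as initial states. The transition sets of $(s_1,s_2)$ are
$$M_1\odot M_2=\{(a_1\odot a_2,(t_1,t_2))\mid (a_i,t_i)\in M_i,\ a_1\odot a_2\text{ defined}\}$$
for $M_i\in\mathrm{Tran}(s_i)$. Composition is associative, commutative and monotone.

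**Lemma 1** (cf. [4, Theorems 4 and 6]). *In $\mathbb S$, any two specifications have a greatest lower bound $\mathcal S_1\wedge\mathcal S_2$. There is also a quotient such that $\mathcal S_1\|\mathcal S_2\le\mathcal S_3$ iff $\mathcal S_2\le\mathcal S_3/\mathcal S_1$. For finite $\Sigma$, both are computable.*

Only these properties of conjunction and quotient will matter. The appendix gives constructions for our two classes.

A *point* is a specification in $\mathbb S$ with exactly one initial state, and we identify it with that state. The following facts are immediate.

- **(P1)** Every specification is a finite disjunction of points.
- **(P2)** A point below a finite disjunction is below one of the disjuncts. No point is below $\bot$.
- **(P3)** The composition of two points is a point.

By (P1) and (P2), the lattice $\mathbb S$ is distributive.

A *law* is an inequality $t\le t'$ between terms built from variables, $\bot$, $\vee$, $\wedge$, $\|$ and $/$. It is *constant-free* if $\bot$ does not occur. It is *valid in* $\mathbb S$ if it holds under every valuation in $\mathbb S$. It is *universally valid* if it is valid in both classes for every label structure. An equation counts as two laws.

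A constant-free law *follows from* a set of such laws if it holds in every lattice, with two further binary operations, which satisfies that set. By Birkhoff's theorem this is derivability in equational logic from the set and the lattice axioms. The basic laws can be written with three variables. For residuation one takes distributivity of $\|$ over $\vee$, together with $y\|(x/y)\le x$ and $x\le((x\|y)\vee z)/y$.

## 3 Counters

In this section we fix independent labels $a,b$ and construct specifications which count under composition. All states we construct are live.

Let $\mathbf 0$ have the single transition set $\emptyset$, and let $\mathbf 1$ have the single transition set $\{(a,\mathbf 0)\}$. Then $\mathbf 1\|\mathbf 1\equiv\mathbf 1$ and $\mathbf 0\|\mathbf 1\equiv\mathbf 0\|\mathbf 0\equiv\mathbf 0$. No live state lies below both $\mathbf 0$ and $\mathbf 1$.

We define *tuples* of states recursively. The empty tuple is $\mathbf 0$, and $\langle s_1,\dots,s_n\rangle$ has the single transition set $\{(a,s_1),(b,\langle s_2,\dots,s_n\rangle)\}$.

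**Lemma 2.** *Let $s=\langle s_1,\dots,s_n\rangle$ and $t=\langle t_1,\dots,t_n\rangle$.*

1. *We have $s\|t\equiv\langle s_1\|t_1,\dots,s_n\|t_n\rangle$. Also, $s\le t$ iff $s_i\le t_i$ for all $i$.*
2. *If $s_i$ and $t_i$ are comparable for all $i$, then every state below $s$ and $t$ is below the tuple of the smaller components.*
3. *If a state of a consistent NAA is below $s$ and $t$, then for each $i$ some state of that NAA is below $s_i$ and $t_i$.*

*Proof.* No label is below both $a$ and $b$. So for $n\ge1$, we have $w\le s$ iff every transition set of $w$ splits into two non-empty parts as follows. The first has labels below $a$ and targets below $s_1$. The second has labels below $b$ and targets below $\langle s_2,\dots,s_n\rangle$. The splitting is determined by the labels and does not depend on $s$. All claims about refinement follow by induction on $n$. The claim about composition follows by induction from Definition 1. ∎

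Fix $N\ge1$ and write $\bar n=\min(n,N)$. For $J\subseteq\{1,\dots,N\}$, let $t_J$ be the $N$-tuple with $\mathbf 0$ at the positions in $J$ and $\mathbf 1$ elsewhere. By Lemma 2, $t_J\|t_{J'}\equiv t_{J\cup J'}$, and $t_J\le t_{J'}$ only if $J=J'$. For $n\in\mathbb N$, define three states by
$$\begin{aligned}
\mathrm{Tran}(\mathit{up}_n)&=\textstyle\bigcup_{|J|\le n}\mathrm{Tran}(t_J),\\
\mathrm{Tran}(\mathit{ex}_n)&=\big\{\{(a,t_J)\mid |J|\le n\}\big\},\\
\mathrm{Tran}(\mathit{dn}_n)&=\big\{\{(a,t_J)\mid |J|\le n\}\cup\{(a,\mathit{up}_N)\}\big\}.
\end{aligned}$$
Each depends only on $\bar n$.

**Lemma 3.** *For all $n,m\in\mathbb N$:*

1. *$\mathit{up}_n\|\mathit{up}_m\equiv\mathit{up}_{n+m}$, and likewise for $\mathit{ex}$ and $\mathit{dn}$.*
2. *$\mathit{up}_n\le\mathit{up}_m$ iff $\bar n\le\bar m$, and $\mathit{dn}_n\le\mathit{dn}_m$ iff $\bar n\ge\bar m$.*
3. *If $\bar n\ne\bar m$, then no state of a consistent NAA is below both $\mathit{ex}_n$ and $\mathit{ex}_m$.*

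*Proof.* The sets of size at most $n+m$ are exactly the unions of a set of size at most $n$ and one of size at most $m$. This gives the first claim for $\mathit{up}$ and $\mathit{ex}$. Up to $\equiv$, the state $\mathit{dn}_n\|\mathit{dn}_m$ has the successors of $\mathit{dn}_{n+m}$, and in addition the successors $t_J\|\mathit{up}_N$ with $|J|\le\max(n,m)$. Since $t_J\le t_J\|\mathit{up}_N\le\mathit{up}_N$, these can be matched in both directions.

The second claim for $\mathit{up}$ holds because the $t_J$ are pairwise incomparable. If $\bar n\ge\bar m$, then every successor of $\mathit{dn}_n$ is below $\mathit{up}_N$, and every successor of $\mathit{dn}_m$ is one of $\mathit{dn}_n$. Hence $\mathit{dn}_n\le\mathit{dn}_m$. If $\bar n<\bar m$, then no successor of $\mathit{dn}_n$ is below a $t_J$ with $|J|=\bar m$, so refinement fails.

For the third claim, let $\bar n<\bar m$ and $|J|=\bar m$. A live state below both counters has a successor below $t_J$, and this successor is also below some $t_{J'}$ with $|J'|\le\bar n$. In a consistent NAA, Lemma 2(3) then gives a live state below $\mathbf 0$ and $\mathbf 1$, which is impossible. ∎

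## 4 Laws with Bottom

Let $\mathcal M$ be a deterministic Turing machine, started on a blank one-sided tape. We describe its run by symbols $c(n,m)$ from a finite alphabet $\Delta$. Here $c(n,m)$ records cell $n$ at time $m$, together with the control state if the head is there. In the usual way, we arrange that

- $c(n,m)=\#$ iff $n=0$;
- $c(1,0)=\iota$, and $c(n,0)=\square$ for $n\ge2$;
- $c(n+1,m+1)=f(c(n,m),c(n+1,m),c(n+2,m))$ for a function $f:\Delta^3\to\Delta$.

A halting configuration is repeated forever. By letting the machine count its steps, we may assume that a non-halting run never repeats a configuration. Non-halting of such machines is $\Pi^0_1$-complete.

Take variables $x,y,r$ and $p_\alpha$ for $\alpha\in\Delta$. Put $P=\bigvee_\alpha p_\alpha$ and $B=r\wedge p_\square$, and define
$$\begin{aligned}
\sigma&=p_\#\wedge(p_\iota/x)\wedge(B/(x\|x)),\\
\xi&=x\wedge(P/P)\wedge(B/B),\\
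\eta&=y\wedge(P/P)\wedge(p_\#/p_\#),\\
E&=\bigvee_{\alpha\ne\beta}(p_\alpha\wedge p_\beta)\ \vee\!\!\bigvee_{\delta\ne f(\alpha,\beta,\gamma)}\!\!\big((p_\alpha\|x\|x\|y)\wedge(p_\beta\|x\|y)\wedge(p_\gamma\|y)\wedge(p_\delta\|x)\big).
\end{aligned}$$
The term $\sigma$ describes the origin of the run, $\xi$ a step along the tape, $\eta$ a step in time, and $E$ an error. Let $\theta_{\mathcal M}$ be the law
$$\sigma\,\|\,\xi\,\|\,\eta\,\|\,(\bot/E)\ \le\ \bot .$$

**Lemma 4.** *If $\mathcal M$ does not halt, then $\theta_{\mathcal M}$ is universally valid.*

*Proof.* Suppose that the law fails under some valuation. Then none of the four factors is $\bot$, so there are points $s\le\sigma$, $u\le\xi$ and $v\le\eta$. As $E\|(\bot/E)\le\bot$ and $\bot/E$ is not $\bot$, (P3) shows that no point is below $E$. Hence every point below $P$ is below exactly one $p_\alpha$. We call $\alpha$ its color.

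Let $s_{n,m}=s\|u^n\|v^m$, where powers refer to composition. Since $s\le P$ and $u,v\le P/P$, all these points have colors. The remaining conjuncts give $s_{0,m}\le p_\#$, $s_{1,0}\le p_\iota$, and $s_{n,0}\le B\le p_\square$ for $n\ge2$.

Let $\alpha,\beta,\gamma,\delta$ be the colors of $s_{n,m}$, $s_{n+1,m}$, $s_{n+2,m}$, $s_{n+1,m+1}$. The point $s_{n+2,m+1}$ is below the corresponding fourfold conjunction. It is not below $E$, so $\delta=f(\alpha,\beta,\gamma)$. By induction on $m$, the color of $s_{n,m}$ is $c(n,m)$.

Now $P$ has finitely many initial states. Hence there are $m<m'$ and a point $w\le P$ with $s_{0,m}\le w$ and $s_{0,m'}\le w$. For each $n$, the point $w\|u^n$ is below $P$ and above both $s_{n,m}$ and $s_{n,m'}$. All three therefore have the same color. So the configurations at times $m$ and $m'$ agree, and $\mathcal M$ halts. ∎

**Theorem 1.** *Let $\mathbb S$ be either*

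- *(a) $\mathrm{Spec}(\Sigma)$ for the weighted labels, or*
- *(b) $\mathrm{Spec}_c(\Sigma)$ for any $\Sigma$ with two independent labels.*

*Then $\theta_{\mathcal M}$ is valid in $\mathbb S$ iff $\mathcal M$ does not halt. Hence the laws valid in $\mathbb S$ form a $\Pi^0_1$-hard set and are not recursively enumerable. The same holds for the universally valid laws.*

*Proof.* By Lemma 4 it suffices to refute $\theta_{\mathcal M}$ in $\mathbb S$ when $\mathcal M$ halts. In that case there is $N_0$ such that $c(n,m)$ depends only on $\min(n,N_0)$ and $\min(m,N_0)$. Put $N=N_0+2$.

We use points $z(n,m)$, depending only on $(\bar n,\bar m)$, with two properties:

- (i) $z(n,m)\|z(n',m')\le z(n+n',m+m')$;
- (ii) no point is below both $z(n,m)$ and $z(n',m')$ unless $(\bar n,\bar m)=(\bar n',\bar m')$.

In case (a), let $I_n=[n,n]$ for $n<N$ and $I_n=[N,\infty]$ otherwise. Give $z(n,m)$ the single transition set $\{((\mathsf a,I_n),\mathbf 0),((\mathsf b,I_m),\mathbf 0)\}$. Property (i) holds as $I_n+I_{n'}\subseteq I_{n+n'}$. Property (ii) holds as points are live and distinct intervals $I_n$ are disjoint. In case (b), take $z(n,m)=\langle\mathit{ex}_n,\mathit{ex}_m\rangle$ and apply Lemmas 2 and 3.

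Consider the valuation
$$x=z(1,0),\qquad y=z(0,1),\qquad r=\bigvee_{n\ge2}z(n,0),\qquad p_\alpha=\bigvee_{c(n,m)=\alpha}z(n,m).$$
Each disjunction has finitely many distinct members, and $B\equiv r$. By (i), we have $z(0,0)\le\sigma$, $z(1,0)\le\xi$ and $z(0,1)\le\eta$.

We claim that $E\equiv\bot$. By (ii), $p_\alpha\wedge p_\beta\equiv\bot$ for $\alpha\ne\beta$. Suppose that a point is below the fourfold conjunction for $\alpha,\beta,\gamma,\delta$. By (P2) and (i), it is below
$$z(n_1+2,m_1+1),\quad z(n_2+1,m_2+1),\quad z(n_3,m_3+1),\quad z(n_4+1,m_4),$$
for positions $(n_i,m_i)$ at which $c$ has the values $\alpha,\beta,\gamma,\delta$, respectively. By (ii), these four arguments agree after truncation at $N$. Hence, after truncation at $N_0$, the positions $(n_2,m_2)$, $(n_3,m_3)$, $(n_4,m_4)$ agree with $(n_1+1,m_1)$, $(n_1+2,m_1)$, $(n_1+1,m_1+1)$. Thus $\delta=f(\alpha,\beta,\gamma)$, which proves the claim.

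Every point is therefore below $\bot/E$. By (P3) there is a point below the left-hand side of $\theta_{\mathcal M}$, so the law fails. ∎

For finite $\Sigma$, counterexamples can be enumerated and checked. In case (b), validity is then $\Pi^0_1$-complete.

## 5 Laws without Constants

We now exhibit constant-free laws which are universally valid. We then construct algebras which violate these laws but satisfy all valid constant-free laws with few variables.

### 5.1 Ramsey laws

For $m\ge1$, choose $R$ such that every $m$-coloring of the edges of the complete graph on $R+1$ vertices has a monochromatic triangle. Let $K=4R+1$. Take variables $p_1,\dots,p_m$ and $y_1,\dots,y_K$, and put
$$P=\bigvee_c p_c,\qquad Y=\bigvee_i y_i,\qquad Y_j=\bigvee_{i\ne j}y_i,\qquad \gamma_j=Y\wedge\big(Y/(Y\|Y)\big)\wedge(P/Y_j).$$
Let $\rho_m$ be the law
$$\gamma_1\|\cdots\|\gamma_K\ \le\ Y\,\Big\|\,\bigvee_c\big(p_c\wedge(p_c\|p_c)\big).$$

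**Proposition 1.** *Each $\rho_m$ is universally valid.*

*Proof.* By (P1) it suffices to consider $w_1\|\cdots\|w_K$ for points $w_j\le\gamma_j$. For non-empty $J\subseteq\{1,\dots,K\}$, let $w_J$ be the composition of the $w_j$ with $j\in J$. This is a point.

If $|J|$ is odd, then $w_J\le Y$. This follows by induction from $w_j\le Y$ and $w_j\le Y/(Y\|Y)$. By (P2), we can choose $\kappa(J)$ with $w_J\le y_{\kappa(J)}$. For $j\notin J\cup\{\kappa(J)\}$, we get
$$w_{J\cup\{j\}}\le Y_j\|(P/Y_j)\le P .$$

Choose indices $j_1,\dots,j_{2R}$ one after another. At step $i$, avoid the earlier indices and the values $\kappa(J)$ of all odd-length segments $J$ of the sequence which end at position $i-1$. This excludes fewer than $4R$ indices, so a choice is possible. Every non-empty segment $J$ of even length now satisfies $w_J\le P$.

For $0\le u<v\le R$, let $J_{uv}=\{j_{2u+1},\dots,j_{2v}\}$. Color the edge $uv$ with some $c$ such that $w_{J_{uv}}\le p_c$. Take a monochromatic triangle $u<v<v'$, of color $c$. Since $J_{uv'}$ is the disjoint union of $J_{uv}$ and $J_{vv'}$,
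$$w_{J_{uv'}}\le p_c\wedge(p_c\|p_c).$$
The complement of $J_{uv'}$ has odd size, so the composition of the remaining points is below $Y$. ∎

### 5.2 Layered algebras

A *triangle structure* is a finite non-empty set $C$ with a set of triples, called triangles. This set is closed under permutations, and every pair $(x,y)$ extends to a triangle $(x,y,z)$. For $A,B\subseteq C$, let
$$A\circ B=\{z\mid(x,y,z)\text{ is a triangle for some }x\in A,\ y\in B\},\qquad A/B=\{x\mid\{x\}\circ B\subseteq A\}.$$
By symmetry of triangles,
$$A/B=C\setminus\big((C\setminus A)\circ B\big).\tag{1}$$

**Definition 2.** For $n\in\mathbb Z$ and $A\subseteq C$, let
$$[n,A]=\{(n',x)\in\mathbb Z\times C\mid n'<n\}\cup(\{n\}\times A).$$
Thus $[n,\emptyset]=[n-1,C]$, and each of these sets has a unique representation with $A\ne\emptyset$. In that representation we call $\{n\}\times A$ its *top layer*. The *layered algebra* $L(C)$ consists of these sets, with union and intersection as lattice operations and, for non-empty $A$ and $B$,
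$$[n,A]\,\|\,[n',B]=[n+n',A\circ B],\qquad [n,A]/[n',B]=[n-n',A/B].$$

In $L(C)$, disjoint top layers meet one layer further down, and there is no bottom element. This will match the behavior of automata, whose conjunctions need not be $\bot$.

We use two kinds of triangle structures. The first is a finite abelian group $H$ of exponent 2, whose triangles are the triples with sum $0$.

For the second, let $q\ge4$ be a power of 4 and $F=\mathbb F_{q^2}$. The norm $\mathrm{Nm}(x)=x^{q+1}$ maps $F$ onto $\mathbb F_q$ and takes each non-zero value $q+1$ times. Let $C_{q,K}$ be the disjoint union of $\mathbb F_q$ and a set of $K$ *marks*. Its triangles are the permutations of

- $(\mathrm{Nm}\,x,\ \mathrm{Nm}\,y,\ \mathrm{Nm}(x+y))$, for $x,y\in F$;
- $(i,j,c)$, for marks $i,j$ and $c\in\mathbb F_q\setminus\{0\}$;
- $(j,j,0)$, for marks $j$.

**Lemma 5.** *Let $m=q-1$, and let $K$ be as in $\rho_m$. Then $\rho_m$ fails in $L(C_{q,K})$.*

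*Proof.* First, $(c,c,c)$ is not a triangle for $c\in\mathbb F_q\setminus\{0\}$. Otherwise there are $x,y$ such that $\tau=y/x$ satisfies $\tau^{q+1}=1$ and
$$1=(1+\tau)^{q+1}=\tau+\tau^{q}=\tau+\tau^{-1}.$$
Then $\tau^2+\tau+1=0$, so $\tau\ne1$ and $\tau\in\mathbb F_4\subseteq\mathbb F_q$. But now $1=\tau^{q+1}=\tau^2$, which forces $\tau=1$.

Index the variables $p_c$ by $\mathbb F_q\setminus\{0\}$ and the $y_j$ by the marks. Set $p_c=[0,\{c\}]$ and $y_j=[0,\{j\}]$. Then $Y\|Y=[0,\mathbb F_q]$, $Y/(Y\|Y)=Y$ and $P/Y_j=[0,\{j\}]$. So $\gamma_j=[0,\{j\}]$, and the left-hand side has its top layer at level $0$.

On the other hand, $p_c\wedge(p_c\|p_c)=[0,\emptyset]=[-1,C_{q,K}]$ for each $c$. So the right-hand side has its top layer at level $-1$. ∎

**Lemma 6.** *For each $k$ there is $q$ such that, for all $K\ge1$, every subalgebra of $L(C_{q,K})$ generated by $k$ elements embeds into $L(H)$, where $H=F\times\mathbb F_2$.*

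*Proof.* Call a surjection $\varphi:C\to C'$ of triangle structures a *cover* if
$$\varphi^{-1}(A)\circ\varphi^{-1}(B)=\varphi^{-1}(A\circ B)$$
for all $A,B\subseteq C'$. It suffices to check this for singletons. By (1), a cover induces an embedding $[n,A]\mapsto[n,\varphi^{-1}(A)]$ of $L(C')$ into $L(C)$.

The top layers of the $k$ generators partition the marks into $s\le2^k$ non-empty blocks. Collapsing each block gives a map $C_{q,K}\to C_{q,s}$. It is a cover: the product of a block with $0$ is that block, its product with a non-zero field element is the set of all marks, and the product of two blocks is $\mathbb F_q$ or $\mathbb F_q\setminus\{0\}$ according to whether they are equal. The image of the induced embedding contains the generators. So it suffices to find a cover $H\to C_{q,s}$.

We choose a coloring $\chi$ of $F$ by the $s$ marks such that

1. for all $z\in F$, non-zero $c\in\mathbb F_q$ and marks $i$, there is $y$ with $\mathrm{Nm}\,y=c$ and $\chi(z+y)=i$;
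2. for all $z\ne0$ and marks $i,j$, there is $x$ with $\chi(x)=i$ and $\chi(x+z)=j$.

Each instance of the first condition has $q+1$ candidates, and each instance of the second has $q^2/2$ disjoint candidate pairs. A uniformly random coloring therefore fails with probability at most
$$q^3s\,(1-1/s)^{q+1}+q^2s^2\,(1-1/s^2)^{q^2/2}.$$
For large $q$ this is less than 1 for all $s\le2^k$.

Map $(x,0)\in H$ to $\mathrm{Nm}\,x$ and $(x,1)$ to $\chi(x)$. This map is surjective. The sum of two fibers of the norm is invariant under multiplication by elements of norm 1, so it is a union of fibers. This gives the cover condition for two field elements. For $0$ and a mark the condition is trivial, and for a non-zero field element and a mark it is condition 1. For two marks it follows from condition 2, because $0$ is a sum of elements of colors $i$ and $j$ iff $i=j$. ∎

### 5.3 From layered algebras to specifications

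**Proposition 2.** *Let $\Sigma$ have independent labels $a,b$, and let $H$ be a finite abelian group of exponent 2. Suppose that a constant-free law $t\le t'$ fails in $L(H)$. Then there are a valuation in $\mathbb S$, giving the two sides values $\mathcal T$ and $\mathcal T'$, and specifications $\mathcal E,\mathcal F,\mathcal G$ using only the labels $a,b$, such that*
$$\mathcal E\le\mathcal G\|\mathcal T,\qquad\mathcal G\|\mathcal T'\le\mathcal F,\qquad\mathcal E\not\le\mathcal F .$$
*In particular, the law is not valid in $\mathbb S$.*

*Proof.* Order the group $\Omega=\mathbb Z\times H$ by letting $(n,h)<(n',h')$ iff $n<n'$. This order is translation invariant. Each $X\in L(H)$ is the downward closure of its top layer, and
$$X\|Y=X+Y,\qquad X/Y=\{\omega\mid\omega+Y\subseteq X\}.$$

*The encoding.* We use vectors $\mathbf x$ of natural numbers, with one coordinate $x_*$ and one coordinate $x_h$ for each $h\in H$. Define
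$$\pi(\mathbf x)=\Big(x_*-\sum_h x_h,\ \sum_h x_h\,h\Big)\in\Omega .$$
The map $\pi$ is additive and surjective. The vector $\mathbf g$ with $g_*=2|H|$ and all $g_h=2$ has positive coordinates and satisfies $\pi(\mathbf g)=0$.

Write $\mathbf x\sqsubseteq\mathbf y$ if $x_*\le y_*$ and $x_h\ge y_h$ for all $h$. Let $\sqcap$ be the meet in this order. The map $\pi$ is monotone, because strictly decreasing a vector strictly decreases the first component of its image.

Let $N\ge1$, to be chosen at the end, and put
$$e(\mathbf x)=\big\langle\mathit{up}_{x_*},(\mathit{dn}_{x_h})_{h\in H}\big\rangle .$$
Lemmas 2 and 3 give the following.

- **(E1)** $e(\mathbf x)\|e(\mathbf y)\equiv e(\mathbf x+\mathbf y)$.
- **(E2)** A point below $e(\mathbf x)$ and $e(\mathbf y)$ is below $e(\mathbf x\sqcap\mathbf y)$.
- **(E3)** If all coordinates of $\mathbf x$ are less than $N$ and $e(\mathbf x)\le e(\mathbf y)$, then $\mathbf x\sqsubseteq\mathbf y$.

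As $e$ has finite range, we can define a specification
$$V(X)=\bigvee\{e(\mathbf x)\mid\pi(\mathbf x)\in X\}$$
for each $X\in L(H)$. We show that $V$ preserves the operations up to composition with a bounded number of copies of $e(\mathbf g)$.

*Refinement with padding.* For $d\ge1$, write $\mathcal S\le_d\mathcal S'$ if $e(d\mathbf g)\|\mathcal S\le\mathcal S'$. Write $\approx_d$ if this holds in both directions. By (E1), the indices add when such inequalities are chained. Since $\pi(\mathbf g)=0$, we have $e(\mathbf g)\|V(X)\le V(X)$. So whenever one of the two sides has the form $V(X)$, the relation $\le$ implies $\le_1$, and $\le_d$ implies $\le_{d+1}$.

If $\mathcal S_i\le_d\mathcal S_i'$ for $i=1,2$, then the basic laws give
$$\begin{aligned}
\mathcal S_1\vee\mathcal S_2&\le_d\mathcal S_1'\vee\mathcal S_2', &\qquad \mathcal S_1\wedge\mathcal S_2&\le_d\mathcal S_1'\wedge\mathcal S_2',\\
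\mathcal S_1\|\mathcal S_2&\le_{2d}\mathcal S_1'\|\mathcal S_2', & \mathcal S_1/\mathcal S_2'&\le_{2d}\mathcal S_1'/\mathcal S_2 .
\end{aligned}\tag{2}$$
For the last of these, note that
$$\mathcal S_2\|e(2d\mathbf g)\|(\mathcal S_1/\mathcal S_2')\le e(d\mathbf g)\|\mathcal S_2'\|(\mathcal S_1/\mathcal S_2')\le e(d\mathbf g)\|\mathcal S_1\le\mathcal S_1' .$$

*Single operations.* We claim that for all $X,Y\in L(H)$ and each of the four operations $\diamond$, there is $d$, independent of $N$, with
$$V(X)\diamond V(Y)\approx_d V(X\diamond Y).\tag{3}$$

For disjunction the two sides are equivalent by definition. For conjunction they are equivalent by (P2), (E2) and monotonicity of $\pi$.

For composition, (E1) gives $V(X)\|V(Y)\le V(X+Y)$. For the converse, choose a preimage $\mathbf x_\alpha$ under $\pi$ of each $\alpha$ in the top layer of $X$. Choose $d$ such that $d\mathbf g$ dominates all $\mathbf x_\alpha$ coordinatewise. If $\pi(\mathbf z)\in X+Y$, then $\pi(\mathbf z)-\alpha\in Y$ for one of these $\alpha$. Hence
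$$e(d\mathbf g)\|e(\mathbf z)\equiv e(\mathbf x_\alpha)\,\|\,e(\mathbf z+d\mathbf g-\mathbf x_\alpha)\le V(X)\|V(Y).$$

For quotient, $V(Y)\|V(X/Y)\le V(X)$ gives $V(X/Y)\le V(X)/V(Y)$. For the converse, choose a preimage $\mathbf y_\beta$ of each $\beta$ in the top layer of $Y$, and choose $d$ such that $d\mathbf g$ dominates them all. Let $w\le V(X)/V(Y)$ be an arbitrary point. For each $\beta$, the point $w\|e(\mathbf y_\beta)$ is below $V(X)$, hence below some $e(\mathbf z_\beta)$ with $\pi(\mathbf z_\beta)\in X$. Composing with $e(d\mathbf g-\mathbf y_\beta)$ yields
$$w\|e(d\mathbf g)\le e(\mathbf z_\beta+d\mathbf g-\mathbf y_\beta).$$
Let $\mathbf z$ be the meet of these finitely many vectors. By (E2), $w\|e(d\mathbf g)\le e(\mathbf z)$. Also, $\pi(\mathbf z)+\beta\le\pi(\mathbf z_\beta)$ for every $\beta$, so $\pi(\mathbf z)+Y\subseteq X$. Thus $w\le_d V(X/Y)$, and (3) follows by (P1).

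*Terms.* Fix a valuation $\nu$ in $L(H)$ which refutes the law. In $\mathbb S$, give each variable $p$ the value $V(\nu(p))$. By induction on terms, using (2) and (3), there is $d$, independent of $N$, such that
$$\mathcal T\approx_d V(\nu(t))\qquad\text{and}\qquad\mathcal T'\approx_d V(\nu(t')).$$
Choose $\mathbf x$ with $\pi(\mathbf x)\in\nu(t)\setminus\nu(t')$. Now choose $N$ greater than all coordinates of $\mathbf x+2d\mathbf g$, and put
$$\mathcal E=e(\mathbf x+2d\mathbf g),\qquad\mathcal F=V(\nu(t')),\qquad\mathcal G=e(d\mathbf g).$$
Then $\mathcal E\le\mathcal G\|\mathcal G\|V(\nu(t))\le\mathcal G\|\mathcal T$ and $\mathcal G\|\mathcal T'\le\mathcal F$.

If $\mathcal E\le\mathcal F$, then (P2) and (E3) give $\mathbf x+2d\mathbf g\sqsubseteq\mathbf y$ for some $\mathbf y$ with $\pi(\mathbf y)\in\nu(t')$. This implies $\pi(\mathbf x)\in\nu(t')$, a contradiction. ∎

### 5.4 Unboundedly many variables

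**Theorem 2.** *For every $k$ there is $m$ such that the following holds. If $\Sigma$ has two independent labels and $\mathbb S$ is $\mathrm{Spec}(\Sigma)$ or $\mathrm{Spec}_c(\Sigma)$, then the universally valid law $\rho_m$ does not follow from the constant-free laws in at most $k$ variables which are valid in $\mathbb S$.*

*Hence neither the constant-free laws of $\mathbb S$ nor the universally valid constant-free laws can be axiomatized by constant-free laws in a bounded number of variables. In particular, neither set has a finite basis.*

*Proof.* Take $q$ from Lemma 6, let $m=q-1$, and let $K$ be as in $\rho_m$. Suppose that a constant-free law in at most $k$ variables fails in $L(C_{q,K})$. Then it fails in a subalgebra generated by $k$ elements, hence in $L(H)$ by Lemma 6, and hence in $\mathbb S$ by Proposition 2.

So $L(C_{q,K})$ satisfies all constant-free laws in at most $k$ variables which are valid in $\mathbb S$. By Lemma 5 it does not satisfy $\rho_m$, which is universally valid by Proposition 1. ∎

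For universally valid laws, both disjunction and quotient are needed for this result.

**Proposition 3.** *A universally valid constant-free law which omits disjunction, or omits quotient, follows from the basic laws.*

*Proof.* Let $Q$ be any algebra satisfying the basic laws. With its order and composition, $Q$ is a label structure, so the law is valid in $\mathrm{Spec}(Q)$. We show that it holds in $Q$.

For $c\in Q$, let $s_c$ have the transition sets $\emptyset$ and $\{(c,s_c)\}$. A state is below $s_c$ iff all labels reachable from it are below $c$. Hence $s_c\le s_{c'}$ iff $c\le c'$, and $s_c\wedge s_{c'}\equiv s_{c\wedge c'}$. Clearly $s_c\|s_{c'}\equiv s_{c\|c'}$. The labels reachable from $s_{c'}\|w$ are the $c'\|\ell$ with $\ell$ reachable from $w$, so also $s_c/s_{c'}\equiv s_{c/c'}$. This settles laws without disjunction.

The non-empty finite disjunctions of points $s_c$ are closed under $\vee$, $\wedge$ and $\|$. By (P2), the map $\bigvee_i s_{c_i}\mapsto\bigvee_i c_i$ is well defined and monotone. It is onto $Q$, and it preserves these three operations by distributivity. This settles laws without quotient. ∎

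## 6 Robust Laws

Let $\Sigma$ be the weighted labels. The refinement distance of [4] is the least solution of
$$d_{\mathsf m}(s_1,s_2)=\sup_{M_1\in\mathrm{Tran}(s_1)}\ \inf_{M_2\in\mathrm{Tran}(s_2)}\max\Big(\sup_{(a_1,t_1)\in M_1}\inf_{(a_2,t_2)\in M_2}\Phi,\ \sup_{(a_2,t_2)\in M_2}\inf_{(a_1,t_1)\in M_1}\Phi\Big).$$
For the *point-wise* distance, $\Phi=\max(d(a_1,a_2),d_{\mathsf m}(t_1,t_2))$. For the *discounting* distance, $\Phi=d(a_1,a_2)+\lambda\,d_{\mathsf m}(t_1,t_2)$, where we assume $0<\lambda<1$. About the label distance $d$ we only need that it is infinite between different actions. The distance between specifications is obtained by taking $\sup\inf$ over their initial states.

**Definition 3.** A law is *approximately valid* in $\mathbb S$ if, under every valuation, the distance from its left-hand side to its right-hand side is finite.

The bound may depend on the valuation, so this is a weak requirement. Every valid law meets it.

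**Theorem 3.** *Let $\mathbb S$ be either class of specifications over the weighted labels, with the point-wise or the discounting distance.*

1. *Every set of approximately valid laws which contains the universally valid laws is $\Pi^0_1$-hard.*
2. *For every $k$ there is $m$ such that $\rho_m$ does not follow from the approximately valid constant-free laws in at most $k$ variables.*

*Proof.* If $\mathcal M$ does not halt, then $\theta_{\mathcal M}$ is universally valid. If it halts, then Theorem 1 gives a valuation under which the left-hand side has an initial state. Its distance to $\bot$ is infinite. This proves the first claim.

For the second, let $|\mathcal S|$ be the automaton with discrete labels obtained by erasing all weights from $\mathcal S$. Erasure preserves refinement and commutes with composition. By the equation for $d_{\mathsf m}$, the pairs of states at finite distance form a modal refinement between the erased automata. Hence $d_{\mathsf m}(\mathcal T,\mathcal T')<\infty$ implies $|\mathcal T|\le|\mathcal T'|$.

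Suppose that an approximately valid constant-free law fails in some $L(H)$. Apply Proposition 2 with $a=(\mathsf a,[0,0])$ and $b=(\mathsf b,[0,0])$. We get
$$|\mathcal E|\ \le\ |\mathcal G|\,\|\,|\mathcal T|\ \le\ |\mathcal G|\,\|\,|\mathcal T'|\ \le\ |\mathcal F| .$$
On $\mathcal E$ and $\mathcal F$, erasure merely renames $a$ and $b$. So $\mathcal E\le\mathcal F$, a contradiction.

Thus approximately valid constant-free laws hold in every $L(H)$. Lemmas 5 and 6 now finish the argument as in Theorem 2. ∎

## 7 Conclusion

The algebraic results of [4] can be extended by infinitely many further laws, but no effective list contains all universally valid laws with $\bot$ and only those. Without constants, no bound on the number of variables suffices. Both limits already appear for additive interval weights with two actions, and they remain when finite errors in the point-wise or discounting distance are tolerated.

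Two questions are left open. We do not know whether validity of constant-free laws is decidable. We also do not know whether Theorem 1 holds for discrete labels when inconsistent states are kept.

## Appendix: Proof of Lemma 1

We first construct the operations on arbitrary NAA.

**Conjunction.** The states are pairs of states, and the initial states are pairs of initial states. To obtain a transition set of $(s_1,s_2)$, take $M_i\in\mathrm{Tran}(s_i)$ and a relation $D\subseteq M_1\times M_2$ which projects onto both factors and only pairs transitions whose labels have a meet. The transition set is
$$\{(a_1\wedge a_2,(t_1,t_2))\mid((a_1,t_1),(a_2,t_2))\in D\}.$$
The two projections are modal refinements. Conversely, let $w\le s_1$ and $w\le s_2$, and let $M\in\mathrm{Tran}(w)$ be matched by $M_1$ and $M_2$. Take for $D$ the pairs which match a common element of $M$. This shows that $\{(w,(s_1,s_2))\mid w\le s_1,\ w\le s_2\}$ is a modal refinement.

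**Quotient.** The states of $\mathcal S_3/\mathcal S_1$ are the sets $Z\subseteq S_3\times S_1$. For each map $f:S_1^0\to S_3^0$, the set $\{(f(s),s)\mid s\in S_1^0\}$ is initial. Let
$$R=\{((t_1,Z),t_3)\mid(t_3,t_1)\in Z\}.$$
Put $M\in\mathrm{Tran}(Z)$ iff, for all $(s_3,s_1)\in Z$ and $M_1\in\mathrm{Tran}(s_1)$, there is $M_3\in\mathrm{Tran}(s_3)$ with $M_1\odot M\preccurlyeq_R M_3$. Then $R$ is a modal refinement, so $\mathcal S_1\|(\mathcal S_3/\mathcal S_1)\le\mathcal S_3$.

For a state $w$ of $\mathcal S_2$, let $Z(w)=\{(s_3,s_1)\mid s_1\|w\le s_3\}$. The relation $\{(w,Z)\mid Z\subseteq Z(w)\}$ is a modal refinement: a transition set $M_2$ of $w$ is matched by $\{(c,Z(t))\mid(c,t)\in M_2\}$, which belongs to $\mathrm{Tran}(Z)$. If $\mathcal S_1\|\mathcal S_2\le\mathcal S_3$ and $w$ is initial, then $Z(w)$ includes an initial state of the quotient as a subset. Hence $\mathcal S_2\le\mathcal S_3/\mathcal S_1$.

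**The two classes.** For $\mathrm{Spec}(\Sigma)$, remove the non-live states from the set of initial states of the result. This does not change which members of $\mathrm{Spec}(\Sigma)$ refine it.

For $\mathrm{Spec}_c(\Sigma)$, take the largest set $C$ of states such that each member has a transition set with all targets in $C$. Keep only these states and transition sets. The states which are refined by a state of a consistent NAA form such a set, and the transition sets used in the matching are kept. So the same members of $\mathrm{Spec}_c(\Sigma)$ refine the result before and after pruning.

For finite $\Sigma$, all these constructions are effective. ∎
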